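# Counting Return Levels: Matching Tower Bounds for REINFORCE in Deterministic Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular softmax REINFORCE, run from zero logits with a budget-tuned constant step, is known to have expected regret at most $C_{\mathcal M}\log^2K$ over $K$ episodes. The known bound on $C_{\mathcal M}$ is an exponential tower whose height grows with the horizon $H$. We determine how far this constant can be reduced in deterministic MDPs with one start state. Suppose there are $N$ state–action pairs and $m\ge2$ distinct returns in $[0,1]$, spaced at least $\delta$ apart. Then $C_{\mathcal M}$ can be taken to be the $(m-2)$-fold exponential of $(N/\delta)^{O(H)}$. For binary returns, it can be taken polynomial in $N$ and the inverse initial success probability.

We also give a matching lower bound. For $m\ge3$, $H\ge2m+8$ and a sufficiently large action count $A\ge H^3$, we construct an MDP on which every constant step $\eta\le A^{-10}$ has linear expected regret for a number of episodes equal to the $(m-2)$-fold exponential of $A^{H/7}$. Its initial success probability is inverse polynomial. In this regime, the first level of partial credit costs two exponentials in the worst case, and each further level costs exactly one.

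## 1 Introduction

REINFORCE (Williams, 1992) is often applied to tasks that have deterministic dynamics and only a few possible outcomes. A generated answer, for example, may be graded as wrong, partly right or right. In tabular finite-horizon MDPs, the algorithm converges almost surely (Robertson et al., 2025), and a suitable constant step gives expected regret at most $C_{\mathcal M}\log^2K$ (Anonymous, 2027).

The certified constant $C_{\mathcal M}$ is a tower whose height grows with $H$. Anonymous (2027) also give a deterministic chain whose delay is a tower of height $H-O(\log H)$. That chain offers a different partial reward at every stage, so it does not separate the cost of a long horizon from the cost of finely graded rewards. This raises a question:

> *If an MDP has only $m$ possible returns, how far can the regret constant of REINFORCE be improved?*

**Challenge.** Backward induction over stages pays an exponential at each edge, however few returns there are. Comparing the iterates with the mean flow by Grönwall's inequality costs another. For a lower bound, having few returns forces competing actions to become nearly tied, and sampling noise can then decide which one wins.

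**Contribution 1: One Exponential per Return Level.** We replace the induction over stages by an induction over return levels. An edge then raises the learning time only to a power, and an exponential is paid once per level. Above the last suboptimal level, a potential bilinear in logits and values controls regret with polynomial constants. Writing $\exp^{\circ j}$ for the $j$-fold exponential, we obtain
$$
\mathbb E[\mathrm{Reg}_K]\le \exp^{\circ(m-2)}\!\big((N/\delta)^{O(H)}\big)\log^2K .
$$

**Contribution 2: A Matching Example with Frequent Initial Success.** We build a chain attaining this bound, up to the constant in the top exponent, for all constant steps below an inverse-polynomial cap. With returns $\{0,\frac12,1\}$, learning takes doubly exponential time. Replacing the payoff $\frac12$ by $0$ preserves the optimal policies and makes the regret constant polynomial.

Sections 2–4 give the setting and upper bounds, and Section 5 gives the lower bound. Appendices A–C contain the remaining proofs. Related work and limitations are in Appendices D and E.

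## 2 Setting and Algorithm

### 2.1 MDP and Notation

The MDP has $H$ stages with disjoint finite state sets, $A\ge2$ actions, deterministic transitions and one start state $s_1$. Unreachable states are discarded. Let $N\ge AH$ be the number of state–action pairs. Rewards are deterministic and nonnegative, and every trajectory has total reward at most $1$. Per-stage rewards in $[0,1]$ reduce to this case by dividing rewards by $H$ and multiplying the step by $H$.

Let $\mathcal V(s)$ be the set of returns-to-go attainable from $s$. The *return levels* are
$$
\mathcal V(s_1)=\{v_0<\dots<v_{m-1}\},\qquad m\ge2,\qquad \delta:=\min_i(v_{i+1}-v_i).
$$
Every $\mathcal V(s)$ is a translate of a subset of $\mathcal V(s_1)$, so it is also $\delta$-separated.

For a policy, write $V$, $Q$ and $\mathrm{Adv}=Q-V$ for values and advantages, and put $J=V(s_1)$. Let $d^s(y)$ be the probability of reaching $y$ from $s$, and let $d=d^{s_1}$. Let $\mathrm{Var}(s)$ be the variance of the return-to-go from $s$.

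A subscript $k$ refers to the policy of episode $k$. We write $\Delta F_k=F_{k+1}-F_k$, and $\mathbb E_k$ conditions on the first $k-1$ episodes. The regret is $\mathrm{Reg}_K=\sum_{k\le K}\mathcal R_k$, where $\mathcal R_k=v_{m-1}-J_k$. The *initial success probability* $p_0$ is the probability that the uniform policy obtains return $v_{m-1}$.

### 2.2 REINFORCE

The policy is $\pi_k(a\mid s)\propto e^{\theta_k(s,a)}$, with $\theta_1=0$. After each trajectory, $\theta_{k+1}=\theta_k+\eta\widehat g_k$. If the trajectory takes action $a'$ at $s$ and has return-to-go $G$ there, then
$$
\widehat g_k(s,a)=\big(\mathbf 1\{a=a'\}-\pi_k(a\mid s)\big)G .
$$
At unvisited states, $\widehat g_k$ vanishes. Thus $\|\widehat g_k\|_\infty\le1$, $\|\widehat g_k\|_1\le2H$, and the logits at each state sum to zero. Coordinatewise,
$$
g_k:=\mathbb E_k\widehat g_k=d_k\pi_k\mathrm{Adv}_k,\qquad \mathbb E_k\widehat g_k^{\,2}\le d_k\pi_k(1-\pi_k). \tag{1}
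$$

At a fixed state $s$, we use the inverse coordinates and local clock of Anonymous (2027):
$$
X_k(a)=e^{-\theta_k(s,a)},\qquad Z_k=\sum_a\frac1{X_k(a)},\qquad \chi_k=\eta\sum_{j<k}\frac{d_j(s)}{Z_j}.
$$
They satisfy $\prod_aX_k(a)=1$, $Z_k\ge A$ and $\pi_k(a\mid s)=1/(X_k(a)Z_k)$.

## 3 Main Results

Both theorems concern the model of Section 2. The symbol $c$ denotes a sufficiently large absolute constant.

**Theorem 3.1 (Regret by return levels).** *Let $\mathsf C=\exp^{\circ(m-2)}((N/\delta)^{cH})$. For every $K\ge2$ and every constant step $0<\eta\le1/(\mathsf C\log K)$,*
$$
\mathbb E[\mathrm{Reg}_K]\le\frac{\mathsf C+(N/\delta)^c\log K}{\eta}.
$$
*The largest permitted step gives $\mathbb E[\mathrm{Reg}_K]\le3\mathsf C^2\log^2K$.*

**Theorem 3.2 (Polynomial constant above the last suboptimal level).** *Suppose $J_1\ge v_{m-2}+\gamma$, where $0<\gamma\le\delta/2$. For every $K\ge2$ and every constant step $0<\eta\le(\gamma/N)^c/\log K$,*
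$$
\mathbb E[\mathrm{Reg}_K]\le (N/\gamma)^c\,\frac{\log K}{\eta}.
$$
*For returns $\{0,1\}$, one may take $\gamma=p_0/2$. The largest permitted step then gives regret at most $(2N/p_0)^{2c}\log^2K$.*

Neither theorem requires a tree structure or a unique optimal trajectory.

## 4 Main Techniques

### 4.1 Return Variance Drives Progress between Levels

Because the MDP is deterministic, the return-to-go minus $V(s)$ is the sum of the advantages along the trajectory. These are martingale differences, so
$$
\mathrm{Var}(s)=\sum_{y,a}d^s(y)\pi(a\mid y)\mathrm{Adv}(y,a)^2\le\|\nabla_\theta V(s)\|_1. \tag{2}
$$
Suppose $v\le V(s)\le v'$ for consecutive elements $v,v'$ of $\mathcal V(s)$. Every return-to-go $G$ satisfies $(G-v)(G-v')\ge0$. Taking expectations gives
$$
\mathrm{Var}(s)\ge(V(s)-v)(v'-V(s))\ge\tfrac\delta2D(s),\qquad D(s):=\operatorname{dist}(V(s),\mathcal V(s)). \tag{3}
$$
The gradient of a value can therefore be small only near a level. The next lemma transfers this fact to the sampled update.

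**Lemma 4.1 (Value drift).** *Let $2H\eta\le1$. There is a random variable $Y_k\in[0,H]$ with $\mathbb E_kY_k=\|g_k\|_1$ such that, for every $s$,*
$$
|\Delta V_k(s)|\le3\eta Y_k,\qquad
\mathbb E_k\Delta V_k(s)\ge\frac{\eta}{N}d_k(s)\mathrm{Var}_k(s)^2-4H\eta^2\|g_k\|_1 .
$$

### 4.2 A Bilinear Potential for Regret Control

Set $L=A\log(NK^2)$ and
$$
\Phi_k=\sum_{s,a}\Big[(L+\theta_k(s,a))\,Q_k(s,a)+(L-\theta_k(s,a))\,V_k(s)\Big]. \tag{4}
$$
By (1) and (2), the motion of the logits increases $\Phi_k$ by $\eta\mathrm{Var}_k(s_1)$ in expectation. While $\|\theta_k\|_\infty\le L$, all values have nonnegative coefficients, so their motion also helps to first order. Above $v_{m-2}$, (3) converts variance into regret.

**Proposition 4.2 (Final phase).** *Let $K\ge2$, $0<\gamma\le\delta/2$ and $\eta\le\gamma^5/(600NH^2L)$. For every deterministic $k_0\le K$,*
$$
\mathbb E\Big[\mathbf 1\{J_{k_0}\ge v_{m-2}+\gamma\}\sum_{k=k_0}^K\mathcal R_k\Big]\le\frac{16NL}{\gamma\eta}+2 .
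$$

### 4.3 Crossing the Levels

A child state approaches a level with a deficit at most inversely proportional to its cumulative occupancy. During this approach, the logit leading to it falls only logarithmically. The parent's delay is then a power of the child's delay.

**Proposition 4.3 (Time to pass all suboptimal levels).** *There are an absolute constant $c_1$ and a number $U\le\exp^{\circ(m-2)}((N/\delta)^{c_1H})$ with the following property. If $K\ge2$ and $\eta\le U^{-c_1}/\log K$, then $k_0=\lfloor U/\eta\rfloor+1$ satisfies*
$$
\mathbb P\big(J_{k_0}\ge v_{m-1}-\delta/2\big)\ge1-1/K .
$$

*Proof of Theorems 3.1 and 3.2.* Theorem 3.2 is Proposition 4.2 with $k_0=1$, since $A,H\le N$ and $L\le N^{O(1)}\log K$.

For Theorem 3.1, take $\gamma=\delta/2$ and the $k_0$ of Proposition 4.3. Both step conditions hold when $c$ is large. Episodes before $k_0$ cost at most $U/\eta$. If $k_0\le K$, the failure event of Proposition 4.3 costs at most $1$ in expectation, and Proposition 4.2 bounds the rest. ∎

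## 5 Lower Bounds and the Cost of Partial Credit

**Theorem 5.1 (Matching delay).** *There is an absolute constant $A_0$ with the following property. For all $m\ge3$, $H\ge2m+8$ and $A\ge\max\{A_0,H^3\}$, there is an MDP as in Section 2 such that:*

1. *It has at most two states per stage and exactly $m$ returns, with $\delta\ge1/(4m)$.*
2. *Its optimal return is $1$, all other returns are at most $3/4$, and $p_0\ge A^{-6}/2$.*
3. *For every constant step $0<\eta\le A^{-10}$,*
$$
\mathbb E[\mathrm{Reg}_K]\ge K/8\qquad\text{whenever}\qquad \eta K\le\exp^{\circ(m-2)}\big(A^{H/7}\big).
$$

The MDP does not depend on $\eta$ or $K$. It has $N/\delta\le A^2$, so Theorems 3.1 and 5.1 agree in tower height and in the order of the top exponent.

**Corollary 5.2.** *Take this MDP with $H\ge80$. For every tuning that uses a constant step $0<\eta_K\le1/\log K$ at budget $K$, some budget $K\ge3$ has*
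$$
\mathbb E[\mathrm{Reg}_K]\ge\exp^{\circ(m-2)}\big(A^{H/8}\big)\log^3K .
$$
*If all payoffs below $1$ are replaced by $0$, the optimal policies are unchanged, and the tuning of Theorem 3.2 has expected regret at most $A^{O(1)}\log^2K$ for all $K\ge2$.*

*Proof.* Take $K=\lfloor\exp^{\circ(m-2)}(A^{H/7})\rfloor$. Then $\eta_K\le A^{-10}$, and $K/(8\log^3K)\ge\sqrt{K+1}\ge\exp^{\circ(m-2)}(A^{H/8})$. In the construction, a trajectory receives at most one nonzero payoff. The modified MDP therefore has returns $\{0,1\}$, the same optimal trajectories and the same $p_0$. ∎

The corollary covers both tunings in Corollaries 3.2 and 3.3 of Anonymous (2027). For $m=2$, the classical combination lock shows that an exponential in $H$ is needed when $p_0$ is unrestricted. There $p_0=A^{-H}$ and no update occurs before the first success, so $\mathbb E[\mathrm{Reg}_K]\ge K/4$ for $K\le A^H/2$.

Our construction stacks three kinds of states above a short lock.

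- A *gate* introduces a new return level and exponentiates the delay below it.
- An *amplifier* reuses the level $\frac12$. It raises the delay to a power of order $\sqrt A$, as long as the delay is short enough for sampling noise to be negligible.
- A *ratchet* also reuses $\frac12$ and handles the case where noise matters. A record low of its continuing logit forces many other logits permanently down, which strengthens the partial-credit action.

## 6 Conclusion

In deterministic tabular MDPs with one start state, the number of return levels bounds the height of the tower in REINFORCE's regret constant. For sufficiently long horizons and large action sets, the bound is attained even with inverse-polynomial initial success probability. Under that coverage, the worst-case constant is polynomial for two returns, doubly exponential for three, and one exponential larger for each further return.

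## Standing Tools for the Appendices

We use $e^x\le1+x+x^2$ for $|x|\le1$ and two standard inequalities.

*Ville's inequality.* A nonnegative supermartingale started at $M_1$ ever reaches $x>0$ with probability at most $M_1/x$.

*Freedman's inequality* (Freedman, 1975). Suppose a martingale starts at zero, has increments bounded in absolute value by $r$, and has total conditional variance at most $\Sigma$. Then
$$
\mathbb P\big(\sup_k|M_k|\ge x\big)\le2\exp\big(-x^2/(2\Sigma+2rx/3)\big).
$$

## A Proof of the Final-Phase Bound

### A.1 Value Drift

*Proof of Lemma 4.1.* The performance-difference identity (Kakade & Langford, 2002) states that
$$
\Delta V_k(s)=\sum_{y,a}d^s_{k+1}(y)\pi_{k+1}(a\mid y)\mathrm{Adv}_k(y,a).
$$
Advantages have mean zero under $\pi_k$, so this equals
$$
\sum_yd^s_{k+1}(y)\,\frac{\sum_a\pi_k(a\mid y)\mathrm{Adv}_k(y,a)\,(e^{\eta\widehat g_k(y,a)}-1)}{\sum_a\pi_k(a\mid y)e^{\eta\widehat g_k(y,a)}} .
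$$
One update changes $d^s(y)$ by a factor within $e^{\pm2(H-1)\eta}$. The denominator lies within $e^{\pm\eta}$, as does $(e^x-1)/x$ for $0<|x|\le\eta$. Hence
$$
\Delta V_k(s)=\eta\sum_{y,a}d_k^s(y)\pi_k(a\mid y)\mathrm{Adv}_k(y,a)\,\widehat g_k(y,a)(1+\xi_{y,a}),\qquad|\xi_{y,a}|\le4H\eta\le2 .
$$
Let $Y_k$ be the sum of $\pi_k(a\mid y)|\mathrm{Adv}_k(y,a)|$ over all visited $y$ and all $a$. Then $Y_k\le H$, $\mathbb E_kY_k=\|g_k\|_1$ and $|\Delta V_k(s)|\le3\eta Y_k$. The terms containing $\xi$ total at most $4H\eta^2Y_k$ in absolute value.

Since $d_k(y)\ge d_k(s)d_k^s(y)$, the other terms have conditional mean at least $\eta d_k(s)\|\nabla V_k(s)\|_2^2$. By (2) and Cauchy–Schwarz, $\|\nabla V_k(s)\|_2^2\ge\mathrm{Var}_k(s)^2/N$. ∎

### A.2 Localization, Barrier and Telescoping

*Proof of Proposition 4.2.* Put $v=v_{m-2}$.

*Logit localization.* We follow Lattimore (2026b). By (1), each inverse coordinate satisfies $\mathbb E_k\Delta X_k\le(\eta+\eta^2)/Z_k\le1$. Thus $X_k+K-k$ is a nonnegative supermartingale for $k\le K$. By Ville's inequality, all $N$ coordinates stay below $NK^2$ with probability at least $1-1/K$. The logits at each state sum to zero, so on this event $\|\theta_k\|_\infty\le L$ for all $k\le K$.

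*Value barrier.* If $J_k\in I:=[v+\gamma/2,v+\gamma)$, then (3) gives $\mathrm{Var}_k(s_1)\ge\gamma^2/2$. Lemma 4.1 then gives
$$
\mathbb E_k\Delta J_k\ge\eta\gamma^4/(8N),\qquad|\Delta J_k|\le3H\eta\le\gamma/4 .
$$
With $\lambda=\gamma^4/(72NH^2\eta)$, the process $e^{-\lambda J_k}$ is therefore a supermartingale while $J_k\in I$.

A fall from $v+\gamma$ to below $v+\gamma/2$ includes a passage through $I$ that starts at or above $v+3\gamma/4$. For each starting episode, such a passage has probability at most $e^{-\lambda\gamma/4}\le K^{-2}$. A fall within the budget thus has probability at most $1/K$.

*Potential.* Work on the event $J_{k_0}\ge v+\gamma$. Let $\rho$ be the first $k\ge k_0$ with $\|\theta_k\|_\infty>L$ or $J_k<v+\gamma/2$, capped at $K+1$. From (4),
$$
\Delta\Phi_k=\sum_{s,a}\Delta\theta_k\,\mathrm{Adv}_k+\sum_{s,a}\big[(L+\theta_k)\Delta Q_k+(L-\theta_k)\Delta V_k\big]+\sum_{s,a}\Delta\theta_k(\Delta Q_k-\Delta V_k).
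$$
Each $\Delta Q_k(s,a)$ is either zero or the value increment of a child state. For $k_0\le k<\rho$, the first sum has conditional mean $\eta\mathrm{Var}_k(s_1)$. By Lemma 4.1, the other two have conditional means at least $-8LNH\eta^2\|g_k\|_1$ and $-12H\eta^2\|g_k\|_1$.

By (3), $\mathrm{Var}_k(s_1)\ge\gamma\mathcal R_k/2$. Moreover, $g_k$ is the expectation of the trajectory score multiplied by $G-v_{m-1}$, where $G\le v_{m-1}$ is the total return. The score has $\ell_1$ norm at most $2H$, so $\|g_k\|_1\le2H\mathcal R_k$. Therefore
$$
\mathbb E_k\Delta\Phi_k\ge\eta\mathcal R_k\big(\gamma/2-40LNH^2\eta\big)\ge\eta\gamma\mathcal R_k/4 .
$$
If $\rho>k_0$, then $\Phi_{k_0}\ge0$ and $\Phi_\rho\le N(3L+1)\le4NL$. Telescoping bounds the expected regret before $\rho$ by $16NL/(\gamma\eta)$. Stopping at $\rho\le K$ has probability at most $2/K$ and adds at most $2$. ∎

## B Proof of the Level-Crossing Bound

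### B.1 Inverse Coordinates in the Local Clock

This lemma is used for both the upper and lower bounds.

**Lemma B.1.** *Fix a state $s$. Let $B\ge2$, $0<\epsilon\le1$ and $\eta B\le\epsilon/2$. With probability at least $1-2A\exp(-\epsilon^2/(80\eta B^2))$, every action $a$ and every $k$ with $\chi_k\le B$ satisfy*
$$
\Big|X_k(a)-1+\sum_{j<k}\mathrm{Adv}_j(s,a)\Delta\chi_j\Big|\le\epsilon .
$$
*In particular, $X_k(a)\le2+\chi_k$.*

*Proof.* Fix $a$. Since $\Delta X_j=X_j(e^{-\eta\widehat g_j}-1)$, (1) gives
$$
|\mathbb E_j\Delta X_j+\mathrm{Adv}_j\Delta\chi_j|\le\eta\Delta\chi_j,\qquad|\Delta X_j|\le2\eta X_j,\qquad\mathbb E_j(\Delta X_j)^2\le4\eta X_j\Delta\chi_j .
$$
Sum the centered increments over those $j$ with $\chi_{j+1}\le B$ and $X_j\le2B$. Both conditions are known before episode $j$. The resulting martingale has increments at most $8\eta B$ and total conditional variance at most $8\eta B^2$.

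By Freedman's inequality, it stays within $\epsilon/2$ for all $a$ with the stated probability. The accumulated bias is at most $\eta B\le\epsilon/2$. Induction on $k$ now gives the claim, because the claim at $j$ implies $X_j\le2+B\le2B$. ∎

### B.2 The Good Event

Define
$$
\kappa=\frac{\delta^2}{4N},\quad\Gamma=\frac{15A}{\kappa},\quad\tau_1=\frac{9A^{2H}}{\kappa\delta^2},\quad\tau_{i+1}=\exp(\Gamma^H\tau_i),\quad U=\tau_{m-1},\quad\epsilon=\frac1U .
$$
The numbers $z_i=2\Gamma^H\tau_i$ satisfy $z_{i+1}\le e^{z_i}$ and $z_1\le(N/\delta)^{O(H)}$. Hence $U$ has the size claimed in Proposition 4.3. Also $U\ge N/\delta$.

In this appendix, a real subscript $t\in[0,U]$ refers to episode $\lfloor t/\eta\rfloor+1$. Define the continuous clocks
$$
T_s(t)=\int_0^td_r(s)\,dr,\qquad w_{s,a}(t)=\int_0^t\pi_r(a\mid s)\,dT_s(r),\qquad\chi_s(t)=\int_0^t\frac{dT_s(r)}{Z_r(s)}.
$$
With probability at least $1-1/K$, the following hold for all $s,a$ and $0\le t\le t'\le U$:
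$$
V_{t'}(s)-V_t(s)\ge\kappa\int_t^{t'}D_r(s)^2\,dT_s(r)-\epsilon, \tag{5}
$$
$$
\log X_t(s,a)\le1-\int_0^t\mathrm{Adv}_r(s,a)\,dw_{s,a}(r), \tag{6}
$$
$$
X_t(s,a)\le2+\chi_s(t). \tag{7}
$$

To see this, sum Lemma 4.1 and use (3) for (5), and sum (1) for (6). Each martingale involved has increments at most $6H\eta$ and total conditional variance at most $36H^2U\eta$. It exceeds $\epsilon/4$ in absolute value with probability at most $2\exp(-U^{-O(1)}/\eta)$. Bias and interpolation errors total at most $4H^2U\eta+\eta\le\epsilon/2$. Inequality (7) is Lemma B.1 with $B=U$. A union bound gives the stated probability when $c_1$ is large.

The rest of the argument is deterministic on this event.

### B.3 Induction over Levels

List $\mathcal V(s)$ increasingly as $v_0(s),v_1(s),\dots$, repeating its largest element once the list is exhausted. Add a terminal state after stage $H$, with value $0$ and $\mathcal V=\{0\}$.

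Call $\tau\ge1$ an *$i$-deadline* for $s$ if $V_t(s)\ge v_i(s)-\delta/2$ whenever $t\le U$ and $T_s(t)\ge\tau$. Any larger number is then also an $i$-deadline. For the terminal state, every $\tau\ge1$ is an $i$-deadline for every $i$.

**Lemma B.2 (Leaving a level).** *Suppose $v_{i+1}(s)>v_i(s)$ and $V_t(s)\ge v_i(s)+\gamma$, where $2\epsilon\le\gamma\le\delta/2$. Then $T_s(t)+9/(\kappa\gamma^2)$ is an $(i+1)$-deadline for $s$.*

*Proof.* Suppose $t'\ge t$ and $V_{t'}(s)<v_{i+1}(s)-\delta/2$. By (5), the value lies in $[v_i(s)+\gamma/2,\,v_{i+1}(s)-\delta/4]$ throughout $[t,t']$. Thus $D\ge\gamma/2$ there. Applying (5) again gives $T_s(t')-T_s(t)\le8/(\kappa\gamma^2)$. ∎

**Lemma B.3 (Approaching a level).** *If $\tau$ is an $i$-deadline for $s$ and $T_s(t)>\tau$, then*
$$
e_t:=v_i(s)-V_t(s)\le\frac{12}{\kappa(T_s(t)-\tau)} .
$$

*Proof.* The right side is at least $2\epsilon$. It suffices to show, for every $\beta\ge2\epsilon$, that $T_s(t)\ge\tau+12/(\kappa\beta)$ implies $e_t\le\beta$. This holds for $\beta\ge\delta/2$. We show that it passes from $2\beta$ to $\beta$.

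Suppose $T_s(t')\ge\tau+12/(\kappa\beta)$ and $e_{t'}>\beta$. Choose $t<t'$ with $T_s(t)=\tau+6/(\kappa\beta)$, so that $e_t\le2\beta$. On $[t,t']$, (5) and the deadline give $\beta/2<e_r\le\delta/2$. Hence $D_r(s)=e_r$ there, and (5) yields
$$
\beta>e_t-e_{t'}\ge\kappa\cdot\frac{\beta^2}4\cdot\frac6{\kappa\beta}-\epsilon\ge\beta,
$$
a contradiction. ∎

**Lemma B.4 (An edge costs a power).** *Let $a$ be optimal at $s$, with child $x$. Suppose $\tau$ is an $i$-deadline for both states, $\sigma\ge e^\tau$ is an $(i+1)$-deadline for $x$, and $\sigma^\Gamma\le U$. Then $\sigma^\Gamma$ is an $(i+1)$-deadline for $s$.*

*Proof.* Put $v=v_i(s)$. The claim is immediate if $v_{i+1}(s)=v$, so assume otherwise.

The set $r(s,a)+\mathcal V(x)$ is contained in $\mathcal V(s)$ and has the same maximum. Hence $r(s,a)+v_j(x)\ge v_j(s)$ for all $j$. Write $w=w_{s,a}(t)$ and note that $T_x(t)\ge w$. Lemma B.3 and the deadline $\sigma$ give
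$$
Q_t(s,a)\ge v-\frac{12}{\kappa(w-\tau)}\quad(w>\tau),\qquad Q_t(s,a)\ge v+\frac\delta2\quad(w\ge\sigma).
$$
These bounds are trivial if $x$ is terminal.

Set $\gamma=\delta/(4\sigma)$. Let $t^*$ be the first time with $V_t(s)\ge v+\gamma$, or $U$ if there is none. Before $t^*$,
$$
-\mathrm{Adv}_t(s,a)\le
\begin{cases}
1,&w\le\tau+1,\\
\gamma+12/(\kappa(w-\tau)),&\tau+1<w<\sigma,\\
-\delta/4,&w\ge\sigma .
\end{cases}
$$
Insert these bounds in (6). Since $\tau+3\le4\log\sigma\le\kappa^{-1}\log\sigma$, we obtain
$$
X_t(s,a)\le\sigma^{13/\kappa}e^{-\delta(w-\sigma)_+/4}\qquad(t<t^*).
$$
Now $d\chi_s=X(s,a)\,dw$ and $\sigma^{1/\kappa}\ge\sigma/\kappa\ge8\sigma/\delta$. Therefore
$$
2+\chi_s(t^*)\le2+\sigma^{13/\kappa}(\sigma+4/\delta)\le\sigma^{14/\kappa}.
$$
The inverse coordinates have product one, so (7) gives $Z\le A(2+\chi_s)^{A-1}$. Integrating $dT_s=Z\,d\chi_s$ yields $T_s(t^*)\le\sigma^{14A/\kappa}$.

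If the value never reaches $v+\gamma$, then $T_s(U)<\sigma^\Gamma$ and the claim is vacuous. Otherwise Lemma B.2 applies, since $8\sigma/\delta\le U$ implies $2\epsilon\le\gamma$. It gives the deadline $\sigma^{14A/\kappa}+144\sigma^2/(\kappa\delta^2)\le\sigma^\Gamma$. ∎

*Proof of Proposition 4.3.* If $|\mathcal V(s)|\ge2$, the uniform policy has value at least $v_0(s)+\delta A^{-H}$ at $s$. Lemma B.2 shows that $\tau_1$ is a $1$-deadline for every state.

Suppose $\tau_i$ is an $i$-deadline for every state, where $i\le m-2$. Start with $\sigma=e^{\tau_i}$ at the terminal state and apply Lemma B.4 backward through the $H$ stages. Then $\exp(\Gamma^H\tau_i)=\tau_{i+1}$ is an $(i+1)$-deadline for every state. Finally, $T_{s_1}(U)=U=\tau_{m-1}$. ∎

## C Proof of the Lower Bound

Throughout, $A\ge\max\{A_0,H^3\}$, $H\ge14$ and $\eta\le A^{-10}$. Inequalities that require $A$ to be large hold by the choice of $A_0$.

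### C.1 Chains and Stacking

A *chain* has one active state per stage. Each action either *continues* to the next active state with reward zero, or *exits*. An exit pays a specified payoff and enters a zero-reward tail. The value of a chain is the value of its top state.

For the given step $\eta$, call a chain *$(v,W,p)$-slow* if, with probability at least $1-p$, its value is at most $v$ after every number $j\le W/\eta$ of updates, including $j=0$.

Suppose a new state is placed on a $(v',W,p)$-slow chain. Let $q_k$ be the value of the lower chain in episode $k$, and let $P_k$ be the probability of continuing from the new state. Let $\zeta$ be the first $k$ with $q_k>v'$.

**Lemma C.1 (Stacking).** *Suppose $v\ge v'$ and every exit of the new state pays at most $v$.*

*(i) The new chain is $(v,W,p)$-slow.*

*(ii) It is $(v,T,p+p'+1/A)$-slow if, with probability at least $1-p'$,*
$$
\eta\sum_{k<\zeta,\ k\le T/\eta}P_k\le W/A. \tag{8}
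$$

*Proof.* Indexed by the episodes that reach it, the lower chain performs an ordinary run of REINFORCE. The new value can exceed $v$ only when $q_k>v'$. This proves (i).

For (ii), count the continuing episodes in the sum (8) for which the running sum, including the current term, is at most $W/A$. The expected count is at most $W/(A\eta)$, so it exceeds $W/\eta$ with probability at most $1/A$. Outside the three exceptional events, the lower chain has received too few updates to exceed $v'$ by episode $\lfloor T/\eta\rfloor+1$. ∎

### C.2 The Lock and the Gates

The *lock* has five active states. One action sequence pays $1$, and every deviation exits with payoff $0$.

**Lemma C.2.** *The lock is $(1/4,A^4,e^{10}/A)$-slow.*

*Proof.* Only successes change the logits. As long as there have been at most $1/\eta$ successes, all logits lie in $[-1,1]$ and the value is at most $e^{10}A^{-5}\le1/4$. Among the first $A^4/\eta$ episodes, those beginning in this situation produce at most $e^{10}/(A\eta)$ successes in expectation. Apply Markov's inequality. ∎

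A *gate* has one exit $\mathsf x$, paying $v$, and $A-1$ continuing actions. We denote a continuing action by $\mathsf c$ and suppress episode indices when they are clear.

**Lemma C.3.** *If $v-v'\ge1/(4H)$ and $W\ge A^4$, a gate placed on a $(v',W,p)$-slow chain gives a $(v,e^{W/A^3},p+2/A)$-slow chain.*

*Proof.* Put $\beta=1/(32AH)$, $\lambda=\beta/(2\eta)$ and $w_k=\eta\sum_{j<k}P_j$. Stop at $\zeta$, or as soon as $\theta_{\mathsf x}<-1$ or some $\theta_{\mathsf c}>1$. Before stopping, $\pi_{\mathsf x}\ge1/(8A)$. By (1),
$$
\mathbb E_k\Delta\theta_{\mathsf x}=\eta\pi_{\mathsf x}P_k(v-q_k)\ge\eta\beta P_k,\qquad\mathbb E_k(\Delta\theta_{\mathsf x})^2\le\eta^2P_k,
$$
$$
\mathbb E_k\Delta\theta_{\mathsf c}=-\eta\pi_{\mathsf c}\pi_{\mathsf x}(v-q_k)\le-\eta\beta\pi_{\mathsf c},\qquad\mathbb E_k(\Delta\theta_{\mathsf c})^2\le\eta^2\pi_{\mathsf c}.
$$
So the stopped processes $\exp(\lambda(\beta w_k/2-\theta_{\mathsf x}))$ and $\exp(\lambda\theta_{\mathsf c})$ are supermartingales. Except with probability $Ae^{-\lambda}\le1/A$, none reaches $e^\lambda$. In that case, all $k\le\zeta$ satisfy
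$$
\theta_{\mathsf c}\le1,\qquad\theta_{\mathsf x}\ge\beta w_k/2-1,\qquad P_k\le8Ae^{-\beta w_k/2}.
$$
Once $w_k\ge W/(2A)$, this gives $P_k\le8Ae^{-2W/A^3}$. For $T=e^{W/A^3}$, the sum in (8) is therefore at most $W/(2A)+\eta+8Ae^{-W/A^3}\le W/A$. ∎

### C.3 States That Reuse a Level

Amplifiers and ratchets have one exit $\mathsf x$ paying $\frac12$, several exits $\mathsf z$ paying $0$, and otherwise continuing actions. We take $v'=v=\frac12$. The chain below will always have at most $H$ active states, each with at most one action of positive payoff. At the top state, $\Delta\chi_k=\eta/Z_k$.

**Lemma C.4.** *Let $2\le B\le\eta^{-1/5}$. With probability at least $1-1/A$, every $k\le\zeta$ with $\chi_k\le B$ satisfies, for all $\mathsf c$ and $\mathsf z$,*
$$
X_k(\mathsf c)\ge A^{-2},\qquad\chi_k/2-1\le X_k(\mathsf z)\le\chi_k+2,\qquad\eta P_k\le A^3\Delta\chi_k .
$$

*Proof.* Apply Lemma B.1 with $\epsilon=A^{-2}$. Since $\eta B^2\le A^{-6}$, it fails with probability at most $1/A$. Subtracting its estimates for two actions gives
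$$
X_k(\mathsf z)-X_k(\mathsf x)\ge\frac{\chi_k}2-\frac2{A^2},\qquad X_k(\mathsf c)-X_k(\mathsf x)\ge\sum_{j<k}\Big(\frac12-q_j\Big)\Delta\chi_j-\frac2{A^2}.
$$
The bounds on $X_k(\mathsf z)$ follow.

During the first $\lfloor1/\eta\rfloor$ episodes, all logits of the chain lie in $[-1,1]$. In those episodes $X(\mathsf c)\ge1/e$, $q_j\le He^2/A\le1/4$ and $Z_j\le eA$. They contribute at least $1/(12A)$ to the displayed sum, and later terms before $\zeta$ are nonnegative. Thus $X_k(\mathsf c)\ge A^{-2}$. Finally, $\eta P_k=\sum_{\mathsf c}\Delta\chi_k/X_k(\mathsf c)$. ∎

An *amplifier* has $b=\lceil\sqrt A\rceil$ zero exits and $A-b-1$ continuing actions.

**Lemma C.5.** *Suppose $R:=\min\{W,\eta^{-1/5}\}\ge e^{A/10}$. An amplifier placed on a $(\frac12,W,p)$-slow chain gives a $(\frac12,R^{b/2},p+2/A)$-slow chain.*

*Proof.* Use Lemma C.4 with $B=R/A^4$, and put $T=R^{b/2}$. If $k\le\zeta$ and $B/2\le\chi_k\le B$, then
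$$
Z_k\ge\frac1{X_k(\mathsf x)}=\prod_{a\ne\mathsf x}X_k(a)\ge A^{-2A}(B/5)^b\ge T .
$$
The last inequality uses $\log R\ge A/10$ and $b\ge\sqrt A$. After passing $B/2$, the clock thus advances by at most $\eta/T$ per episode. Over the episodes in (8), it never exceeds $B/2+2\le B$. The sum in (8) is at most $A^3B\le W/A$. ∎

A *ratchet* has $A-2$ zero exits and one continuing action.

**Lemma C.6.** *Let $2\le\Lambda\le A^H$ and $W=e^{A/2}/\eta$. A ratchet placed on a $(\frac12,W,p)$-slow chain gives a $(\frac12,e^\Lambda,p+21H(\log A)/A)$-slow chain.*

*Proof.* By Lemma C.1(i), we may assume $W<e^\Lambda$, so $1/\eta\le e^\Lambda$. We verify (8) with $T=e^\Lambda$.

Drawing a zero exit causes no update. All zero exits therefore share one logit $-y_k$, and $0\le\Delta y_k\le\eta$. Put $u=\theta_{\mathsf c}+y$. Drawing $\mathsf c$ cannot decrease $u$. Drawing $\mathsf x$ decreases it by $\frac\eta2\pi_{\mathsf c}(1-e^{-u})\le\frac\eta2u$. Hence $u\ge0$ always. Since the logits sum to zero,
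$$
\theta_{\mathsf x}-\theta_{\mathsf c}=Ay-2u. \tag{9}
$$

*First phase.* Apply Lemma C.4 with $B=10$. Let $k_0$ be the first $k$ with $\chi_k\ge9$. Except with probability $1/A$, episodes before $\min\{k_0,\zeta\}$ contribute at most $10A^3$ to (8), and $k_0<\zeta$ implies
$$
1\le y_{k_0}\le3,\qquad u_{k_0}/y_{k_0}\le1+2\log A .
$$
Condition on any history up to $k_0<\zeta$ that satisfies these two bounds.

*Second phase.* Let $\rho$ be the first $k\ge k_0$ with $k=\zeta$, $u_k>Ay_k/4$ or $y_k\ge\Lambda$. For $k_0\le k<\rho$, (9) gives $\pi_{\mathsf z}\le\pi_{\mathsf c}\le e^{-A/2}$. Thus $\pi_{\mathsf x}\ge1/2$, and the value $V$ of the new state is at least $1/4$. For $S=u-2y=\theta_{\mathsf c}-y$, (1) gives
$$
\mathbb E_k\Delta S=\eta\pi_{\mathsf c}\big[(A-2)\pi_{\mathsf z}q_k-\pi_{\mathsf x}(\tfrac12-q_k)\big]-\eta\pi_{\mathsf z}V\le-\tfrac\eta2\pi_{\mathsf c}(\tfrac12-q_k)\le0. \tag{10}
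$$
Because $u\ge0$ and $y$ is nondecreasing,
$$
\Delta(u/y)\le\frac{\Delta S+2\Delta y}{y}\le\frac{\Delta S}y+4\Delta\log y .
$$
So $u/y+4\log((\Lambda+1)/y)$, stopped at $\rho$, is a nonnegative supermartingale. Its initial value is at most $5H\log A$. By Ville's inequality, the probability of stopping with $u>Ay/4$ is at most $20H(\log A)/A$.

We next bound this phase's contribution to (8), assuming $\rho>k_0$. Up to and including $\rho$, we have $|S|\le A\Lambda$. Hence $F=(2A\Lambda-S)^2$ lies in $[0,9A^2\Lambda^2]$. When $\mathsf c$ is drawn and the return is $G$, we have $\Delta S\ge\eta G/2$, and the conditional mean of $G^2$ is at least $q_k^2$. Together with (10), this gives
$$
\mathbb E_k\Delta F\ge\eta\pi_{\mathsf c}(\tfrac12-q_k)+\tfrac14\eta^2\pi_{\mathsf c}q_k^2\ge\eta^2\pi_{\mathsf c}/64 .
$$
The expected contribution is therefore at most $576A^2\Lambda^2/\eta$. It exceeds $W/(2A)$ with probability at most $1152A^3\Lambda^2e^{-A/2}\le1/A$, since $\log\Lambda\le A^{1/3}\log A$.

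*Third phase.* The remaining case is $\rho<\zeta$ with $y_\rho\ge\Lambda$ and $u_\rho\le Ay_\rho/4$. By (9), $\theta_{\mathsf x}-\theta_{\mathsf c}\ge A\Lambda/2$. This difference cannot decrease until $\mathsf c$ is drawn. The probability of drawing $\mathsf c$ in the next $e^\Lambda/\eta$ episodes is at most $e^{2\Lambda-A\Lambda/2}\le1/A$. If it is not drawn, these episodes contribute at most $1$ to (8).

The three phases contribute at most $10A^3+W/(2A)+1\le W/A$. Adding their failure probabilities and applying Lemma C.1(ii) proves the claim. ∎

### C.4 Assembly

*Proof of Theorem 5.1.* Put $\ell=H-m-4\ge H/2$. From bottom to top, stack:

1. the lock;
2. a gate with payoff $\frac12$;
3. $\ell$ amplifiers;
4. one ratchet;
5. gates with payoffs $\frac12+\frac j{4m}$ for $j=1,\dots,m-3$.

This uses exactly $H$ stages, each with one active state and at most one tail state. The returns have the stated properties, and
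$$
p_0\ge A^{-6}\big(1-(b+1)/A\big)^H\ge A^{-6}/2 .
$$
Let $\Lambda=(b/2)^\ell$, so that $A^{H/6}\le\Lambda\le A^H$. We track the delay parameter $W$ and add the failure probabilities at the end.

By Lemmas C.2 and C.3, the first gate gives delay $e^A$. There are two cases for the amplifiers.

- If $\eta>e^{-A/2}$, then $e^A\ge e^{A/2}/\eta$. The amplifiers preserve this delay by Lemma C.1(i).
- If $\eta\le e^{-A/2}$, Lemma C.5 applies to every amplifier. By induction, the delay after $j$ amplifiers is at least $\min\{\exp(A(b/2)^j),\eta^{-b/10}\}$. Moreover, $\eta^{-b/10}\ge\eta^{-2}\ge e^{A/2}/\eta$.

In both cases, the chain below the ratchet has delay at least $\min\{e^\Lambda,e^{A/2}/\eta\}$. Lemma C.1(i) or Lemma C.6 then gives delay $e^\Lambda$ at the ratchet.

For the remaining gates, put $z=W/(2A^3)$. Initially $z\ge e^{\Lambda/2}$. By Lemma C.3, each gate replaces $z$ by $e^{2z}/(2A^3)\ge e^z$. The final delay is at least
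$$
\exp^{\circ(m-2)}(\Lambda/2)\ge\exp^{\circ(m-2)}(A^{H/7}).
$$
The failure probabilities total at most $(e^{10}+2H+21H\log A)/A\le1/2$. With probability at least $1/2$, every policy in the stated window therefore has value at most $3/4$. This gives $\mathbb E[\mathrm{Reg}_K]\ge K/8$. ∎

## D Related Work

**Regret of REINFORCE.** The closest work is Anonymous (2027), whose upper bound also covers stochastic transitions. We borrow its inverse coordinates, its local clock and its conversion from clock to occupancy. Its linear potential needs a floor on optimal-action probabilities and pays a power of that floor growing with $H$. The bilinear potential (4) needs no such floor. For bandits, logarithmic or polylogarithmic regret is proved by Baudry et al. (2025), Lattimore (2026b) and Jia & Ouyang (2026).

**Slow convergence.** Attraction to suboptimal actions was studied by Mei et al. (2020), and recursive amplification of delays by Li et al. (2023). Our gate adapts the chain of Anonymous (2027), which spends one return level per stage. The amplifier and ratchet reuse a level, and they supply the additional exponential. Lattimore (2026a) shows, in a bandit diffusion, that many bad arms can help noise select between two nearly tied arms. The ratchet exploits a related effect, and its supermartingale is modeled on those of Azéma & Yor (1979).

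**Binary rewards and partial credit.** Shang et al. (2026) prove that mediocre rewards can stall exact gradient flow in bandits, and that lowering those rewards can help. Our results give the worst-case size of this effect for sampled updates in deterministic MDPs. Mousavi-Hosseini & Erdogdu (2026) obtain coverage-dependent guarantees for policy-gradient variants with binary rewards, assuming a margin condition and a unique correct response. Theorem 3.2 is tabular, but concerns on-policy regret and allows any set of successful trajectories.

**Variance and monotonicity.** Razin et al. (2025) show that low reward variance forces slow progress. We use the reverse direction, through the classical variance decomposition in (2) (see Sobel, 1982). Lemma 4.1 is a sampled counterpart of the statewise monotonicity of exact softmax policy gradient proved by Agarwal et al. (2021).

## E Limitations and Open Directions

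**Stochastic transitions.** Determinism is needed for Theorem 3.1. Lemmas C.1 and C.3 use only the mean of an exit's return and the bound $G\in[0,1]$. A random transition can replace an exit paying $v$ by one paying $1$ with probability $v$. Stacking $H-5$ such gates on the lock gives delay at least $\exp^{\circ(H-5)}(A/2)$ with only two returns.

**Step sizes.** The upper bounds use a constant step chosen from the budget and the instance parameters. The lower bound covers constant steps up to $A^{-10}$. Larger steps, time-varying steps and baselines are not treated.

**Action count and coverage.** The matching example needs $A\ge H^3$ and has inverse-polynomial initial success probability. We do not know whether the same delay occurs with a bounded number of actions under such coverage, or with constant initial success probability.
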